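# A short proof of asymptotic convexity for multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Romeijnders and van Beesten showed that sufficiently dispersed right-hand sides can bring all expected cost-to-go functions of a multistage stochastic mixed-integer program uniformly close to convex polyhedral functions. We give a short, self-contained proof. It combines an integer exchange between two feasible solutions with a backward induction on second differences, and it needs no Gomory relaxation or basis decomposition. As in their theorem, we assume integer recourse matrices, complete recourse, finite value functions, and stagewise independent right-hand sides with finite means. Deterministic constraints are allowed. The proof also gives a rate: the error is at most a constant times the sum of the total variations of the densities, and the constant does not depend on the distributions.

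**Keywords:** Stochastic programming, Mixed-integer recourse, Midpoint convexity, Total variation

## 1 Introduction

A multistage stochastic mixed-integer program (M-SMIP) models a sequence of partly discrete decisions, each taken after new random data are observed. Integrality makes its expected cost-to-go functions $Q_2,\dots,Q_T$ non-convex in general. Taking expectations, however, removes much of the non-convexity. Lin, Romeijnders and van Beesten [11, Theorem 6] proved, under Assumption 1 below, that for every $\epsilon>0$ there are densities for the right-hand sides under which every $Q_t$ lies within $\epsilon$ of a convex polyhedral function.

We give an elementary proof of this theorem in a quantitative form. Under the same assumption, there are convex polyhedral functions $\hat Q_t$ with

$$\|Q_t-\hat Q_t\|_\infty\le C\sum_{r=t}^T\tau(f_r),\qquad t=2,\dots,T. \tag{1}$$

Here $\tau(f_r)$ is the total variation of the stage-$r$ density, and $C$ depends only on the matrices and cost vectors of the model.

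Total variation bounds for general two-stage models with fully random right-hand sides are due to Romeijnders, Schultz, van der Vlerk and Klein Haneveld [13]; see [9] for recent two-stage work. The multistage proof in [11] builds on [13]. It adapts Gomory's relaxation to fixed right-hand sides, decomposes the domain by optimal bases, and identifies regions on which the error of a particular approximation, the $\alpha$-approximation, is periodic. The rest of the domain is covered by slabs. A polyhedral approximation is then inserted into the constraints of the preceding stage. The constant for that stage therefore depends on the later distributions, and the densities are chosen one at a time.

Our starting point comes from deterministic integer programming. The work of Eisenbrand and Rothvoss [4] implies that integer value functions extend to convex functions from each coset of a suitable lattice. Ligthart [10] obtained midpoint convexity on cosets, for separable convex objectives, by exchanging an integer vector between two solutions; see [7, 8] for subsequent developments. We use his exchange, and prove the mixed-integer version that we need.

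The obstacle in an M-SMIP is that the objective of a stage contains $Q_{t+1}$, which is neither convex nor separable. Our main observation is that an expectation has small second differences, *of either sign*, over short steps. This fact does two jobs. It makes the exchange almost free of cost, provided the two new solutions are close together. It also extends approximate midpoint convexity from lattice steps to all steps. A classical argument on approximately convex functions [6, 12] then finishes the proof.

The paper makes two contributions.

- We prove the theorem of [11] by one induction on the functions $Q_t$ themselves. Beyond textbook linear programming and convex analysis, the only result used without proof is Dickson's lemma.
- We obtain the bound (1). Asymptotic convexity thus holds whenever the total variations tend to zero, whatever their relative speeds.

Section 2 fixes the model. Section 3 contains the integer exchanges, Section 4 treats a single stage, and Section 5 carries out the induction. Section 6 concludes. Appendix A, which is not needed for (1), recovers the bound of [11] for the $\alpha$-approximation.

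## 2 Formulation and assumptions

For $t=2,\dots,T$, let

$$X_t:=\{y\in\mathbb Z_+^{n_t}\times\mathbb R_+^{\bar n_t}:A_ty=h_t\}.$$

Starting from $Q_{T+1}\equiv0$, define for all real vectors $s$ and $x$

$$v_t(s):=\inf\{c_t^\top y+Q_{t+1}(y):y\in X_t,\ W_ty=s\},\qquad Q_t(x):=\mathbb E[v_t(\omega_t-T_tx)].$$

The random vectors $\omega_t\in\mathbb R^{m_t}$ are independent across stages. The first stage minimizes $c_1^\top x+Q_2(x)$ over a set that plays no role here. The fixed rows $A_ty=h_t$ can express, for instance, that some decisions are binary. Without them, this is the multistage model of [11]. Throughout, $\|\cdot\|$ is the maximum norm.

**Assumption 1** For $t=2,\dots,T$:

(a) $W_t$ and $A_t$ are integer matrices, and $W_tX_t=\mathbb R^{m_t}$;

(b) $v_t>-\infty$;

(c) $\mathbb E\|\omega_t\|<\infty$.

We measure dispersion by the same quantity as [11, 13].

**Definition 1** For $\varphi:\mathbb R\to\mathbb R$, let $|\Delta|\varphi$ be the supremum of $\sum_j|\varphi(z_{j+1})-\varphi(z_j)|$ over finite increasing sequences $(z_j)$. If $\omega\in\mathbb R^m$ has density $f$, put

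$$\tau(f):=\sum_{i=1}^m\mathbb E\big[|\Delta|f_i(\cdot\mid\omega_{-i})\big],$$

where $f_i(\cdot\mid\omega_{-i})$ is the conditional density of the $i$-th coordinate given the others. Note that $\tau(f)>0$.

Sections 3 and 4 concern one generic stage. Let $X:=\{y\in\mathbb Z_+^n\times\mathbb R_+^{\bar n}:Ay=h\}$, let $\bar X$ be its continuous relaxation, and put $N:=n+\bar n$. For an objective $G:\mathbb R^N\to\mathbb R$, define

$$v(s):=\inf\{G(y):y\in X,\ Wy=s\},\qquad \Phi(s):=\mathbb E[v(\omega+s)].$$

**Assumption 2** The matrix $M:=\binom WA$ is integer, $WX=\mathbb R^m$, and $v>-\infty$. The vector $\omega$ has a finite mean and a density $f$ with $\tau(f)<\infty$.

## 3 Integer exchanges between feasible solutions

We call a vector *between* $y$ and $y'$ if it lies between them in every coordinate. Let $\delta$ be the least common multiple of the absolute values of the non-zero subdeterminants of $M$, and put $p:=(N+1)\delta$.

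The first lemma is a proximity statement in the tradition of Cook, Gerards, Schrijver and Tardos [1]. We use Dickson's lemma [3]: every subset of $\mathbb Z_+^N$ has finitely many componentwise minimal elements.

**Lemma 1** *There is a constant $R$, depending only on $M$, with the following property. If $d\in\mathbb R^N$ and $\|Md\|\le1$, then some $e\in\mathbb Z^N$ between $0$ and $d$ satisfies $Me=0$ and $\|d-e\|\le R$.*

*Proof* There are finitely many sign patterns, so after changing signs of columns we may assume $d\ge0$. The integer vector $b:=M\lfloor d\rfloor$ lies in a finite set that depends only on $M$. Choose a minimal element $g\le\lfloor d\rfloor$ of $\{g\in\mathbb Z_+^N:Mg=b\}$. By Dickson's lemma, only finitely many vectors $g$ can occur. Take $e:=\lfloor d\rfloor-g$, so that $\|d-e\|\le1+\|g\|$. $\square$

The second lemma is a version for real vectors of Ligthart's exchange and balancing steps [10, Lemmas 6 and 11]. Its proof uses the standard rounding argument behind the integer decomposition property of dilated polytopes; see [2] for that property.

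**Lemma 2** *If $d\in\mathbb R^N$ and all entries of $Md$ are integer multiples of $2p$, then some $e\in\mathbb Z^N$ between $0$ and $d$ satisfies $Me=\frac12Md$ and $\|e-\frac12d\|\le p$.*

*Proof* Again assume $d\ge0$. Write $d=2pw+d'$ with $w\in\mathbb Z_+^N$ and $d'\in[0,2p)^N$. Then $Md'=2pz$ for an integer vector $z$. Hence $d'/(2N+2)$ lies in the polyhedron $\{g\ge0:Mg=\delta z\}$.

The vertices of this polyhedron are integer by Cramer's rule, and its recession directions are non-negative. By Carathéodory's theorem, there are vertices $g_0,\dots,g_N$ and weights $\mu_j\ge0$ with

$$\sum_j\mu_jg_j\le d',\qquad\sum_j\mu_j=2N+2.$$

Since $\sum_j\lfloor\mu_j\rfloor\ge N+1$, we can choose integers $0\le\nu_j\le\mu_j$ with sum $N+1$. The integer vector $e':=\sum_j\nu_jg_j$ satisfies $0\le e'\le d'$ and $Me'=pz$. Take $e:=pw+e'$, and note that $e-\frac12d=e'-\frac12d'$. $\square$

**Corollary 1** *Under Assumption 2, the following hold for every $s\in\mathbb R^m$.*

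*(i) If $y\in\bar X$ and $\|Wy-s\|\le1$, then some $y'\in X$ satisfies $Wy'=s$ and $\|y'-y\|\le R$.*

*(ii) Let $a\in p\mathbb Z^m$, let $y^\pm\in X$ satisfy $Wy^\pm=s\pm a$, and put $\bar y:=\frac12(y^++y^-)$. Then there is $w$ with $\|w\|\le p$ such that $\bar y\pm w\in X$ and $W(\bar y\pm w)=s$.*

*Proof* For (i), take any $y^0\in X$ with $Wy^0=s$, apply Lemma 1 to $d=y-y^0$, and put $y':=y^0+e$. For (ii), apply Lemma 2 to $d=y^+-y^-$ and put $w:=e-\frac12d$, so that $\bar y+w=y^-+e$ and $\bar y-w=y^+-e$.

Each new point is mapped by $M$ to $(s,h)$, lies between two non-negative vectors, and differs from a point of $X$ by an integer vector. It therefore belongs to $X$. $\square$

## 4 Approximate convexity of the expected value function $\Phi$

We work with the second differences

$$D_aF(s):=F(s+a)-2F(s)+F(s-a).$$

After two elementary estimates, we show that bounds on $D_aG$ pass to $D_a\Phi$. We then turn such bounds into a convex approximation.

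### 4.1 Two elementary estimates

The first is the usual translation estimate for functions of bounded variation.

**Lemma 3** *For every bounded measurable $g$ and every $a\in\mathbb R^m$,*

$$|\mathbb E[g(\omega+a)]-\mathbb E[g(\omega)]|\le\|g\|_\infty\,\|a\|\,\tau(f).$$

*Proof* For a univariate density $\varphi$ and $b>0$,

$$\int_{\mathbb R}|\varphi(r+b)-\varphi(r)|\,dr=\int_0^b\sum_{k\in\mathbb Z}|\varphi(r+kb+b)-\varphi(r+kb)|\,dr\le b\,|\Delta|\varphi.$$

Apply this to the conditional densities, shifting one coordinate at a time. This gives $\int|f(s-a)-f(s)|\,ds\le\|a\|\tau(f)$, and the claim follows. $\square$

The second is a maximum principle of the kind familiar from approximately convex functions [6, 12]. A discrete counterpart appears in [8, Section 2].

**Lemma 4** *Let $K$ be a polytope of dimension $k$, let $g:K\to\mathbb R$ be bounded, and let $\eta\ge0$. Suppose that $g\le\mu$ at the vertices, and that $D_ag(s)\ge-\eta$ whenever $s\pm a\in K$. Then $g\le\mu+k\eta$ on $K$.*

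*Proof* We use induction on $k$, the case $k=0$ being trivial. Given $s\in K$, extend a segment $[s-a,s+a]\subseteq K$ until one endpoint lies in a facet. At that endpoint $g\le\mu+(k-1)\eta$. Thus

$$2g(s)\le g(s+a)+g(s-a)+\eta\le\mu+k\eta+\sup_Kg.$$

Now take the supremum over $s$. $\square$

In particular, let $F$ be bounded on $\operatorname{conv}\{s_0,\dots,s_k\}$, with all second differences within this set at least $-\eta$. Then

$$F\Big(\sum_j\lambda_js_j\Big)-\sum_j\lambda_jF(s_j)\le k\eta \tag{2}$$

for all $\lambda$ in the unit simplex. This is Lemma 4 applied to the left-hand side as a function of $\lambda$.

### 4.2 Second differences of $\Phi$

The following property is what the induction carries from stage to stage.

**Definition 2** Let $L,\eta\ge0$. A function $F$ is *$(L,\eta)$-regular* if it is continuous, differs from a finite convex polyhedral function by a bounded function, and satisfies, for all $s$ and $a$,

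$$|F(s+a)-F(s)|\le L(1+\|a\|),\qquad-\eta\le D_aF(s)\le\eta(1+\|a\|)^2.$$

**Theorem 1** *Under Assumption 2, if $G$ is $(L,\eta)$-regular, then $\Phi$ is $(L',\eta')$-regular, where*

$$L':=(1+R)L,\qquad\eta':=2(1+p)^2\big(\eta+mL'\tau(f)\big).$$

*Proof* *Step 1: comparison with a linear program.* Let $P_G$ be convex polyhedral with $G-P_G$ bounded, and put

$$P(s):=\inf\{P_G(y):y\in\bar X,\ Wy=s\}.$$

Since $X\subseteq\bar X$ and $P_G$ is Lipschitz, Corollary 1(i) gives $P-\kappa\le v\le P+\kappa$ for some constant $\kappa$. Hence $P$ is the finite value function of a linear program, and so it is convex polyhedral.

The function $v$ is measurable, being the limit of the lower semicontinuous functions obtained by adding the constraint $\|y\|\le k$, $k\in\mathbb N$. Write

$$\Phi(s)=\mathbb E[P(\omega+s)]+\mathbb E[(v-P)(\omega+s)].$$

The first term is Lipschitz and within bounded distance of $P$, because $\mathbb E\|\omega\|<\infty$. The second term is bounded, and it is continuous by Lemma 3. So $\Phi$ is continuous and $\Phi-P$ is bounded.

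*Step 2: short steps.* By Corollary 1(i), $|v(s+a)-v(s)|\le L'$ when $\|a\|\le1$. Dividing an arbitrary $a$ into $\lceil\|a\|\rceil$ equal parts gives

$$|v(s+a)-v(s)|\le L'(1+\|a\|), \tag{3}$$

and $\Phi$ inherits this bound. With $g(u):=v(u+s)-v(u+s-a)$, we have $D_a\Phi(s)=\mathbb E[g(\omega+a)]-\mathbb E[g(\omega)]$. Lemma 3 and (3) therefore yield, for all $s$ and $a$,

$$|D_a\Phi(s)|\le L'\tau(f)(1+\|a\|)^2. \tag{4}$$

Since $L'\tau(f)\le\eta'$, it remains only to prove $D_a\Phi\ge-\eta'$.

*Step 3: lattice steps.* Let $a\in p\mathbb Z^m$, and let $y^\pm\in X$ satisfy $Wy^\pm=s\pm a$. With $\bar y$ and $w$ from Corollary 1(ii), the upper and lower bounds on the second differences of $G$ give

$$\begin{aligned}2v(s)&\le G(\bar y+w)+G(\bar y-w)\\&\le2G(\bar y)+(1+p)^2\eta\\&\le G(y^+)+G(y^-)+\eta+(1+p)^2\eta.\end{aligned}$$

Taking infima over $y^\pm$ shows that $D_av\ge-2(1+p)^2\eta$ everywhere. Taking expectations,

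$$D_a\Phi(s)\ge-2(1+p)^2\eta,\qquad s\in\mathbb R^m,\ a\in p\mathbb Z^m. \tag{5}$$

*Step 4: all steps.* Fix $s$, and consider $g(a):=-D_a\Phi(s)$ on a cube $pz+[0,p]^m$ with $z\in\mathbb Z^m$. By (5), $g\le2(1+p)^2\eta$ at the vertices. If $a\pm b$ lie in the cube, then $\|b\|\le p$, and (4) gives

$$D_bg(a)=-D_b\Phi(s+a)-D_b\Phi(s-a)\ge-2(1+p)^2L'\tau(f).$$

By Lemma 4, $g\le\eta'$ on the cube. These cubes cover $\mathbb R^m$. $\square$

*Remark 1* The upper bound on $D_aG$ cannot be dropped, even for convex $G$. Take $X=\mathbb Z_+^2\times\mathbb R_+$, $Wy=y_1-y_3$, and $G(y)=y_1+|y_2-y_1/(2k)|$ for an integer $k\ge1$. These objectives have a common Lipschitz constant, and $v(s)=\lceil s\rceil+\operatorname{dist}(\lceil s\rceil/(2k),\mathbb Z)$ for $s\ge0$. For any fixed bounded $\omega$, however dispersed, $D_k\Phi(3k)\to-1$ as $k\to\infty$.

### 4.3 Convex polyhedral approximation

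The first half of the next proof is a form of the Hyers–Ulam theorem [6]. The second half takes from [11, Theorem 5] the idea of approximating the Fenchel conjugate, which is upper semicontinuous by an observation of Gale, Klee and Rockafellar [5].

**Lemma 5** *If $F:\mathbb R^m\to\mathbb R$ is $(L,\eta)$-regular with $\eta>0$, then there is a convex polyhedral function $\hat F$ with $\|F-\hat F\|_\infty\le(m+1)\eta$.*

*Proof* Let $E$ be the convex envelope of $F$. Every point in the convex hull of the graph of $F$ is a convex combination of $m+2$ points of the graph. So (2) gives

$$F-(m+1)\eta\le E\le F.$$

Thus $E$ is finite and convex, and it is within bounded distance of a function $\max_j a_j^\top s$ with finitely many slopes $a_j$. Its conjugate $E^*(a):=\sup_s\{a^\top s-E(s)\}$ is therefore bounded on the polytope $K:=\operatorname{conv}\{a_j\}$ and infinite elsewhere.

For $a\in K$ and $0<\theta<1$, the set $(1-\theta)a+\theta K$ is a neighborhood of $a$ in $K$. On it, $E^*\le(1-\theta)E^*(a)+\theta\sup_KE^*$. Hence $E^*$ is upper semicontinuous on $K$, and the sets

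$$\{a\in K:E^*(a)<a^\top s-E(s)+\eta\},\qquad s\in\mathbb R^m,$$

form an open cover of $K$. Let $S$ index a finite subcover, and put $H(a):=\max_{s\in S}\{a^\top s-E(s)\}$. Then $E^*-\eta\le H\le E^*$ on $K$.

The function $\hat F(s):=\max_{a\in K}\{a^\top s-H(a)\}$ is finite and convex polyhedral. Since $E^{**}=E$, it satisfies $E\le\hat F\le E+\eta$, which proves the claim. $\square$

## 5 Asymptotic convexity of the expected cost-to-go functions

### 5.1 All stages simultaneously

Iterating Theorem 1 gives the main result.

**Theorem 2** *Let Assumption 1 hold, and let each $\omega_t$ have a density $f_t$ with $\tau(f_t)<\infty$. Then there are convex polyhedral functions $\hat Q_t$ such that*

$$\|Q_t-\hat Q_t\|_\infty\le C\sum_{r=t}^T\tau(f_r),\qquad t=2,\dots,T,$$

*where $C$ depends only on $(W_r,A_r,T_r,c_r)_{r=2}^T$.*

*Proof* Put $G_t(y):=c_t^\top y+Q_{t+1}(y)$ and $\Phi_t(s):=\mathbb E[v_t(\omega_t+s)]$, so that $Q_t(x)=\Phi_t(-T_tx)$. The linear function $G_T$ is $(\|c_T\|_1,0)$-regular.

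If $G_t$ is $(L,\eta)$-regular, then $\Phi_t$ is $(L',\eta')$-regular by Theorem 1. For $t>2$, it follows from Definition 2 that

$$G_{t-1}(x)=c_{t-1}^\top x+\Phi_t(-T_tx)$$

is $(\gamma L'+\|c_{t-1}\|_1,\gamma^2\eta')$-regular, where $\gamma\ge1$ bounds the operator norm of $T_t$.

In this recursion the first parameter never involves the densities, and the new second parameter is linear in $\eta$ and $\tau(f_t)$. By backward induction, $\Phi_t$ is $\big(L_t,\,C_t\sum_{r\ge t}\tau(f_r)\big)$-regular, with $L_t,C_t>0$ depending only on the stated data. Apply Lemma 5 to $\Phi_t$ and set $\hat Q_t(x):=\hat\Phi_t(-T_tx)$. $\square$

*Remark 2* Given (a) and (c), Assumption 1(b) does not depend on the distributions. Indeed, the bounded-distance comparisons in Step 1 need no density, and $P-\kappa\le v\le P+\kappa$ remains valid when the value $-\infty$ is allowed. By backward induction, (b) holds exactly when the value functions of the continuous relaxation, with all $\omega_r$ replaced by $0$, are finite.

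**Corollary 2** ([11, Theorem 6]) *Under Assumption 1, for every $\epsilon>0$ there are densities $f_2,\dots,f_T$ for which every $Q_t$ is uniformly within $\epsilon$ of a convex polyhedral function.*

*Proof* By Theorem 2 and Remark 2, any densities with finite means and $\sum_t\tau(f_t)\le\epsilon/C$ will do. For example, take $f_t$ uniform on $[0,\sigma]^{m_t}$ with $\sigma$ large, for which $\tau(f_t)=2m_t/\sigma$. $\square$

### 5.2 One stage followed by a scenario tree

The second multistage result of [11] needs only one application of Theorem 1.

**Corollary 3** ([11, Theorem 4]) *Fix $t$ and let Assumption 1 hold. Suppose that $T_{t+1},\dots,T_T$ are rational, and that $\omega_{t+1},\dots,\omega_T$, which may now depend on each other, follow a finite scenario tree independent of $\omega_t$. Then there is a constant $C$ such that, for every density $f_t$ with finite mean and $\tau(f_t)<\infty$, the function $Q_t$ is uniformly within $C\tau(f_t)$ of a convex polyhedral function. The same bound holds for its $\alpha$-approximation.*

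*Proof* Write $v_t$ as one mixed-integer linear program, with a copy of the variables for each node of the tree. The constraints of the later nodes have fixed right-hand sides. Scale them to integer coefficients and include them in $Ay=h$. Applying Assumption 1(a) node by node gives $WX=\mathbb R^{m_t}$, so Assumption 2 holds.

The objective is linear, so Theorem 1 applies with $\eta=0$, and Lemma 5 gives the first claim. The second is Theorem 3 in Appendix A. $\square$

## 6 Conclusion

Asymptotic convexity rests on two facts. An integer exchange gives approximate midpoint convexity for steps in a fixed lattice, and averaging makes second differences small within each cell of that lattice. The resulting bounds survive the dynamic programming recursion. The lattice of each stage is determined by its original constraint matrix, which is why the constant in (1) does not depend on the distributions.

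We have not tried to make this constant small. It involves subdeterminants, and our estimate can grow exponentially with the horizon. Sharper constants for structured models, and efficient computation of the functions $\hat Q_t$, are natural next questions.

## Appendix A. Error bound for the $\alpha$-approximation

For linear objectives, [11] bounds the error of one specific convex approximation. We derive that bound from the tools above.

Let Assumption 2 hold with $G(y)=q^\top y$, and let $Q(x):=\Phi(-Ux)$ for a technology matrix $U$. After deleting redundant fixed rows, $M$ has full row rank. For a basis $B$ of $M$, let $y^B(s)\in\mathbb R^N$ be the basic solution of $My=(s,h)$, and put $\ell_B(s):=q^\top y^B(s)$. Call a coordinate of $y^B$ *moving* if it is not constant in $s$.

Let $\mathcal B$ be a family of bases with non-negative reduced costs and non-negative constant coordinates, such that the sets $\Lambda_B:=\{s:y^B(s)\ge0\}$ cover $\mathbb R^m$. The family used in [11] is of this kind. The adapted Gomory relaxation $v_B$ of [11] is obtained from $v$ by dropping the sign constraints on the moving coordinates. With $\psi_B:=v_B-\ell_B$, the $\alpha$-approximation is

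$$\hat Q_\alpha(x):=\mathbb E\Big[\max_{B\in\mathcal B}\{\ell_B(\omega-Ux)+\psi_B(\omega-U\alpha)\}\Big].$$

**Theorem 3** ([11, Theorem 3]) *In this setting, $\|Q-\hat Q_\alpha\|_\infty\le C\tau(f)$, with $C$ independent of $f$ and $\alpha$.*

*Proof* We first record three facts about each $B\in\mathcal B$.

(a) We have $\ell_B\le v_B\le v$, because the reduced costs are non-negative. On $\Lambda_B$ we also have $v\le\ell_B+R\|q\|_1$, by Corollary 1(i).

(b) The function $\psi_B$ is invariant under shifts in $p\mathbb Z^m$. Indeed, such a shift changes $y^B(s)$ by an integer vector supported on the moving coordinates, and it translates the feasible set of $v_B$ by the same vector.

(c) If all moving coordinates of $y^B(s)$ are at least $R$, then $v_B(s)=v(s)$. To see this, let $y$ be feasible for $v_B(s)$ and apply Lemma 1 to $d=y^B(s)-y$. The point $y+e$ lies between $y$ and $y^B(s)$, and within $R$ of the latter, so it is feasible for $v(s)$. Its non-basic coordinates are at most those of $y$, so it costs no more.

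Now fix $x$. Let $u_1,\dots,u_{2^m}$ be the vertices of a cell of the grid $U(x-\alpha)+p\mathbb Z^m$ that contains $0$, and write $0=\sum_j\lambda_ju_j$ as a convex combination. Put

$$\bar v(s):=\sum_j\lambda_jv(s+u_j),\qquad\hat v(s):=\max_{B\in\mathcal B}\sum_j\lambda_jv_B(s+u_j).$$

Since $\ell_B$ is affine, (b) gives $\hat Q_\alpha(x)=\mathbb E[\hat v(\omega-Ux)]$. By (a) and (3),

$$0\le\bar v-\hat v\le L'(1+p)+R\|q\|_1.$$

Since $\|u_j\|\le p$, fact (c) provides a constant $\rho>0$ such that $\bar v(s)=\hat v(s)$ whenever all moving coordinates of some $y^B(s)$ are at least $\rho$. The sets $\Lambda_B$ cover $\mathbb R^m$. Hence $\bar v(s)\ne\hat v(s)$ implies $0\le\phi(s)<\rho$ for one of finitely many non-constant affine functions $\phi$, namely the moving coordinates.

For such a $\phi$, choose $a$ with $\phi(\cdot+a)=\phi-\rho$. Lemma 3, applied to the indicator of $\{u:\phi(u-Ux)\ge0\}$, gives

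$$\mathbb P\big(0\le\phi(\omega-Ux)<\rho\big)\le\|a\|\tau(f).$$

Consequently, for a constant $C'$ independent of $x$, $\alpha$ and $f$,

$$\Big|\hat Q_\alpha(x)-\sum_j\lambda_j\Phi(u_j-Ux)\Big|\le C'\tau(f).$$

Finally, by (4) and by (2) applied to $\pm\Phi$, the sum differs from $\Phi(-Ux)=Q(x)$ by at most $2^m(1+p)^2L'\tau(f)$. $\square$
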